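# SQUARE-ROOT BOUNDS FOR INTEGER PROGRAMMING OVER A FINITE ADDITIVE GROUP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Glover showed that an integer program over an additive group of order $D$ has optimal solutions, one for each feasible right-hand side, in which the maximum values of the $n$ variables sum to at most $D-1$. It is proved that the $k$th largest of these maxima is $O(\sqrt{D/k})$ for every $k\ge3$, and that the product of the second and third is less than $36D/11$. A converse shows that, up to constant factors, no further upper bounds hold. Valid bounds of square-root order are computed in time nearly linear in $n+D$. In addition, a variant of Glover's algorithm is shown to solve the problem for all right-hand sides in nearly linear expected time, provided that the costs are fixed in advance and the group elements are drawn independently and uniformly.

## 1. Introduction

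We study the problem

$$\text{(I)}\qquad \text{Minimize}\ \sum_{j=1}^n c_jx_j\quad\text{subject to}\ \sum_{j=1}^n\alpha_jx_j=\alpha_0,\quad x_j\ge0\ \text{and integer},$$

where $c_j\ge 0$ and the $\alpha_j$ belong to an abelian group $G$ of order $D\ge2$. This is Gomory's relaxation of the linear integer program [10]. We abbreviate the two sums to $cx$ and $\alpha(x)$.

For each feasible right-hand side select one optimal solution, breaking ties by the lexicographic rule of § 3. Let $U_j$ be the largest value of $x_j$ in the selected solutions. The restrictions $x_j\le U_j$ may then be imposed whatever $\alpha_0$ is. Write $U_{(1)}\ge\dots\ge U_{(n)}$ for the $U_j$ in decreasing order.

Glover [9] gave an algorithm that tabulates these solutions, and derived from it the property (his Theorem 3)

$$U_1+\dots+U_n\le D-1.\tag{1}$$

Equality holds, for instance, in the problem

$$\text{(I}'\text{)}\qquad\text{Minimize}\ x_1+x_2\quad\text{subject to}\ x_1-x_2\equiv\alpha_0\pmod{101},$$

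where $U_1=U_2=50$. Inequality (1) leaves room for any number $k$ of variables to reach about $D/k$ each. We show that, from the third variable on, the true order is the square root of this. For every instance of (I) with $n\ge3$,

$$U_{(2)}U_{(3)}<\tfrac{36}{11}D,\tag{2}$$

$$U_{(k)}\le C\sqrt{D/k},\qquad k=3,\dots,n,\tag{3}$$

where $C$ is an absolute constant (Theorem 3). Thus, once two variables are set aside, the sum in (1) is $O(\sqrt{nD})$, and the sum of the $p$th powers is $O(D)$ for each fixed $1\le p<2$.

These inequalities are complete up to constant factors. Given $u_1\ge\dots\ge u_n\ge1$ with $n\ge 3$, the least group order at which the variables can be forced to reach these values lies within constant factors of

$$\max\Big\{u_1,\ u_2u_3,\ \max_{k\ge3}ku_k^2\Big\}\tag{4}$$

(§ 8). From (1) one obtains only the lower bound $1+\sum u_k$.

We also prove two algorithmic results. Theorem 2 computes valid bounds satisfying (1) and (3), with $C$ doubled, in $\tilde O(n+D)$ operations for every instance. Theorem 1 concerns Glover's experimental finding that his running times grew more slowly than $nD$. For arbitrary fixed costs and independent uniform $\alpha_j$, a variant of his algorithm builds the entire table in $\tilde O(n+D)$ expected operations. The same holds if an arbitrary instance is given and each $\alpha_j$ is independently redrawn with a fixed positive probability.

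Here $\tilde O$ suppresses powers of $\log(nD)$. The group is given as a direct sum of cyclic groups, and we count arithmetic operations on costs and on integers of $O(\log (nD))$ bits.

Our proof gives $C=2^{41}$, so (3) settles an order of growth and is not a practical bound. Inequality (2) is effective at small sizes: for $D=4503$, the largest order in Glover's tables, it lowers the bound on $U_{(3)}$ from 1500 to 121. We claim no improvement in the worst-case time for solving (I), and we report no experiments.

## 2. Earlier bounds and methods for (I)

Gomory [10], [11] proved that an optimal solution can be chosen with $\prod(x_j+1)\le D$. For recent work on such products see Aliev, Averkov, Jones and Oertel [1]. A product bound restricts one solution at a time, whereas the $U_j$ are generally attained at different right-hand sides. The selected solutions are the standard monomials of a lattice ideal, as in Sturmfels, Weismantel and Ziegler [15], and (1) counts those that lie on the coordinate axes. We know of no earlier general bound on the $U_j$ that improves the order given by (1).

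Gomory's method solves (I) in $O(nD)$ steps. Chen and Zionts [5] compare several shortest-route variants. Cherniavskii, Gribanov, Malyshev and Pardalos [6] obtain the dependence $D^2/2^{\Omega(\sqrt{\log D})}$ through $(\min,+)$-convolution. That operation has since become truly subquadratic [2], and an exponent of 1.834 is quoted in [19]. Deng, Mao and Zhong [7] reach nearly linear time for the special costs of coin changing and of the Frobenius residue table. Earlier, Beihoffer, Hendry, Nijenhuis and Wagon [3] conjectured an average time of $O(D\sqrt n)$ for their method for the latter problem. There the costs determine the group elements, so our Theorem 1 does not apply.

Several of our tools are borrowed. Examining candidates only when they reach the front of a queue is the idea behind Spira's average-case shortest-path algorithm [14]. Addition theorems have long been used to find exchanges among knapsack items, from Erdős and Graham [8] to Vaughn [18], and Test C below is of that kind. Lemma 5 is an abelian form of the persistence of small doubling studied by Breuillard and Tointon [4], proved with Ruzsa's covering argument. Lemma 6 is in substance the case of rank at most one in the theorem of Tao and Vu on iterated sumsets [17]. We prove it directly because the algorithm needs the construction.

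## 3. A simplified version of Glover's algorithm

The procedures are described in this section and the next two. Their proofs are collected in § 6.

For $x,y\in\mathbb Q^n$, write $x\prec y$ if the first nonzero entry of

$$\Big(cy-cx,\ \sum_{c_j=0}(y_j-x_j),\ x_1-y_1,\ \dots,\ x_n-y_n\Big)$$

is positive. This total order is preserved by addition and by multiplication by positive rationals. Each unit vector satisfies $e_j\succ0$, and every nonempty set of nonnegative integer vectors has a least member.

Let $S$ consist of the least solutions of (I), one for each feasible right-hand side. These solutions are optimal. When $c>0$ they are the lexicographically largest optimal solutions, as in [9]. Having fixed the order, we renumber the variables so that

$$e_1\prec e_2\prec\dots\prec e_n .$$

The following procedure lists $S$ as a table $x(1)\prec x(2)\prec\cdots$. As in [9], each variable has an index $t_j$ pointing into the table. We call $j$ *active* if the entry $x(t_j)$ already exists.

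**ALGORITHM FOR (I).**

1. Enter $x(1)=0$ and set every $t_j$ to 1.
2. Stop if the table has $D$ entries or no variable is active. Otherwise choose an active $j$ for which $z=x(t_j)+e_j$ is least.
3. Append $z$ to the table if no entry has the group element $\alpha(z)$. In either case increase $t_j$ by one and return to instruction 2.

One pass through instructions 2 and 3 is a *step*. Glover advances $t_j$ at once to the next admissible predecessor, which may require a long scan. Advancing it by one ensures that a candidate is examined only when it is the least available.

## 4. Procedures for bounding a variable

Consider the problem

$$\text{Minimize}\ 100x_1+111x_2+124x_3+139x_4$$
$$\text{subject to}\ 10x_1+11x_2+12x_3+13x_4\equiv\alpha_0\pmod{100}.$$

The quick bounding method of [9, § 7] compares multiples of single variables. It finds $10\cdot13\equiv3\cdot10$ and concludes that $U_4\le9$.

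However, $x_4$ has the largest ratio of cost to coefficient, so any exact replacement of it by the other variables saves cost. Such a replacement is a sum of the numbers 10, 11, 12 that vanishes modulo 13. Three distinct nonzero residues always admit a vanishing sum of at most $\lceil13/3\rceil=5$ terms. Here $4\cdot10+12=4\cdot13$, and hence $U_4\le3$.

This reasoning is the last of three tests. All three assume that the $\alpha_j$ are distinct and nonzero. For $B\subseteq G$, let $rB$ denote the set of sums of $r$ members of $B$, with repetition allowed. Put $B_i=\{0,\alpha_1,\dots,\alpha_i\}$. Let $H_i$ be the subgroup it generates, and let $\Delta_i$ be the least $r$ with $rB_i=H_i$.

**Test A.** $U_i\le\Delta_i$.

**Test B.** If $K$ is a subgroup and $j$ is the $p$th index with $\alpha_j\in K$, then $U_j<|K|/p$.

**Test C.** Let $\theta$ be a homomorphism from a subgroup $H$ to $\mathbb R/\mathbb Z$. Consider variables with $\alpha_j\in H$, each assigned a *weight* $w_j>0$ with $w_j\equiv\theta(\alpha_j)\pmod 1$. Call $i$ *more efficient* than $j$ if $e_i/w_i\prec e_j/w_j$.

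(i) If $i$ is more efficient than $j$, then $U_j<w_iD$.

(ii) If $j$ and $p\ge1$ more efficient variables all have weights in $(\lambda/2,\lambda]$, then $U_j<2\lambda D/p$.

Test C is strong when the weights are small. We shall see that when Test A leaves too many variables with large bounds, a homomorphism with small weights must exist.

## 5. An algorithm for bounding all the variables

For an integer $u\ge1$, the next procedure finds a small set $J(u)$ containing every $j$ with $U_j\ge u$. The $\alpha_j$ are again assumed distinct and nonzero.

**CONSTRUCTION OF $J(u)$.**

1. Find the largest $i$ with $\Delta_i\ge u$. If there is none, return the empty set.
2. If $|B_i|\Delta_i^2\le2^{82}|H_i|$, return $\{1,\dots,i\}$.
3. Otherwise put $\delta=2^{31}/\Delta_i$. Using Lemma 6, find a nonzero homomorphism $\theta:H_i\to\mathbb R/\mathbb Z$ for which $\theta(\alpha_1),\dots,\theta(\alpha_i)$ have representatives $w_1,\dots,w_i\in[-\delta,\delta]$.
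4. Of the indices $j\le i$ with $w_j=0$, retain the first $\lfloor\delta D/u\rfloor$.
5. For each $\lambda=\delta,\delta/2,\delta/4,\dots$ exceeding $u/D$, retain the $\lceil2\lambda D/u\rceil$ most efficient indices with $w_j\in(\lambda/2,\lambda]$. Of the indices of positive weight lying in none of these intervals, retain the most efficient one.
6. Repeat instruction 5 with $-\theta$ and the weights $-w_j$. Return all the retained indices.

A class with fewer members than its quota is retained in full.

**BOUNDING ALGORITHM.**

1. Mark the group element 0 and examine the vectors $te_j$, $t\ge1$, in increasing order. If $t\alpha_j$ is unmarked, mark it. Otherwise set $V_j=t-1$ and examine no further multiples of $e_j$. When every $V_j$ has been set, remove the variables with $V_j=0$.
2. For $u=1,2,4,\dots$ less than $D$, construct $J(u)$ for the remaining variables. Replace $V_j$ by $\min\{V_j,u-1\}$ for each $j\notin J(u)$.

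Instruction 1 is Glover's quick method. The variables that survive it have distinct nonzero $\alpha_j$, as instruction 2 requires.

## 6. Theorems and proofs

The first two lemmas restate familiar facts in the form we need.

**LEMMA 1.** *If $x\in S$ and $y$ is an integer vector with $0\le y\le x$, then $y\in S$. Consequently:*

(a) *each member of $S$ has at most $\log_2D$ nonzero components;*

(b) *for integers $t\ge 0$, $te_j\in S$ if and only if $t\le U_j$;*

(c) *if a nonnegative integer vector $y\prec te_j$ has $\alpha(y)=t\alpha_j$, then $U_j<t$.*

*Proof.* If a solution $y'\prec y$ had $\alpha(y')=\alpha(y)$, then $x-y+y'$ would precede $x$ and give the same group element. This proves the first assertion. A member of $S$ with $s$ nonzero components therefore lies above at least $2^s$ members of $S$, which gives (a). Statements (b) and (c) are immediate. ∎

**LEMMA 2.** *The algorithm of § 3 lists $S$ in increasing order. If $|S|=D$, every vector it examines satisfies $z\preceq x(D)$.*

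*Proof.* Suppose the table is a proper initial segment of $S$, and let $x$ be the next member. By Lemma 1, $x=x(i)+e_j$ for some entry $x(i)$ and some $j$. We have $t_j\le i$, since otherwise $x$ would have been examined and $\alpha(x)$ would occur in the table.

Hence $j$ is active, and the vector chosen satisfies $z\preceq x(t_j)+e_j\preceq x$. If $\alpha(z)$ is new, its least solution $x'$ is a member of $S$ outside the table. Then $x\preceq x'\preceq z$, so $z=x$. Both claims follow by induction. ∎

**THEOREM 1.** *The algorithm of § 3 solves (I) for every right-hand side. Suppose that $c$ is fixed and that $\alpha_1,\dots,\alpha_n$ are independent, with $\Pr(\alpha_j=g)\ge\sigma/D$ for all $j$ and all $g\in G$, where $0<\sigma\le1$. Then the expected number of steps is*

$$O\big(n+\sigma^{-1}D\log^2D\,\log 2n\big),$$

*and the expected number of operations is $\tilde O(n+D/\sigma)$.*

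*Proof.* Correctness is Lemma 2. Put $L=2\lceil\log_2D\rceil$ and divide the variables into $L$ blocks according to their indices modulo $L$. Each variable is chosen in at most $|S|\le D$ steps. For a fixed $j\ge L$ we improve this estimate. Set

$$p=\lfloor j/L\rfloor,\qquad q=\lceil 3D\ln D/(\sigma p)\rceil .$$

Let $S^b$ be the set of least solutions of the problem with block $b$ deleted. If $|S^b|\ge q$, let $X^b$ consist of the $q$ distinct group elements of its first $q$ members. Call $b$ *bad* if $|S^b|\ge q$ and some $g\in G$ lies in none of the sets $X^b+\alpha_i$ with $i\le j$ in block $b$.

There are at least $p$ such indices $i$, and their $\alpha_i$ are independent of the group elements outside block $b$, which determine $S^b$ and $X^b$. Therefore

$$\Pr(b\text{ is bad})\le D\exp(-\sigma qp/D)\le D^{-2}.$$

Suppose no block is bad. We claim that $j$ is chosen at most $2q$ times. This is clear if $|S|<2q$. Otherwise, by Lemma 1(a), each of $x(1),\dots,x(2q)$ avoids at least half of the blocks. Some block $b$ is thus avoided by $q$ of these vectors, and they belong to $S^b$. It follows that the first $q$ members of $S^b$ are all $\preceq x(2q)$.

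Since $b$ is not bad, every group element has a solution $\preceq x(2q)+e_j$. So $|S|=D$ and $x(D)\preceq x(2q)+e_j$. By Lemma 2, no vector $x(i)+e_j$ with $i>2q$ is examined, which proves the claim.

The expected number of steps choosing $j$ is thus at most $2q+D\cdot LD^{-2}\le2q+2$. The variables $j<L$ account for at most $LD$ steps. Summing, and using $\sum_{j=L}^n1/\lfloor j/L\rfloor\le L(1+\ln n)$, gives the bound on steps.

To implement the algorithm, store vectors by their nonzero components and keep the active variables in a heap. A variable that becomes inactive waits until the next entry is appended, and its reinsertion is charged to the step that made it inactive. Each step then costs $\tilde O(1)$. ∎

From here on nothing is random. We use the Kemperman–Scherk theorem [12]: if finite subsets $X,Y$ of an abelian group both contain 0, and $0+0$ is the only representation of 0 in $X+Y$, then $|X+Y|\ge|X|+|Y|-1$. The following consequence goes back to Shepherdson [13].

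**LEMMA 3.** *Let $T$ be a set of $p\ge1$ nonzero elements of an abelian group of order $N$. Some nonempty sum of at most $\lceil N/p\rceil$ members of $T$, with repetition allowed, is zero.*

*Proof.* If no nonempty sum of at most $t$ terms vanishes, repeated use of the theorem gives $N\ge|t(T\cup\{0\})|\ge tp+1$. This is impossible for $t=\lceil N/p\rceil$. ∎

**LEMMA 4.** *Tests A, B and C are valid.*

*Proof.* In each case we apply Lemma 1(c).

For Test A, take $t=\Delta_i+1$. Then $t\alpha_i=\alpha(y)$ for some $y$ that is a sum of at most $\Delta_i$ of the vectors $e_1,\dots,e_i$. Hence $y\preceq\Delta_ie_i\prec te_i$.

For Test B, let $T\subseteq K$ consist of $-\alpha_j$ and the $p-1$ elements $\alpha_i-\alpha_j$ with $i<j$ and $\alpha_i\in K$. A vanishing sum of $t\le\lceil|K|/p\rceil$ members of $T$ gives $t\alpha_j=\alpha(y)$, where $y$ is a sum of at most $t$ unit vectors preceding $e_j$. Thus $U_j\le t-1<|K|/p$.

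For Test C, form the group

$$\Gamma=\{(g,w)\in H\times\mathbb R:\ w\equiv\theta(g)\pmod 1\}$$

and put $a_i=(\alpha_i,w_i)$. If $\theta(H)$ has order $m$, the second coordinates in $\Gamma$ are the multiples of $1/m$, and each occurs $|H|/m$ times. The elements with $0\le w<w_j$ represent the cosets of $\mathbb Za_j$. Hence $\Gamma/\mathbb Za_j$ has order $N=w_j|H|$.

Suppose that a nonempty sum $\sum y_ia_i$, taken over variables more efficient than $j$, vanishes in this quotient. Then it equals $ta_j$ for the positive integer $t=\sum y_iw_i/w_j$. So $\alpha(y)=t\alpha_j$, and

$$y=\sum y_iw_i\,\frac{e_i}{w_i}\ \prec\ \Big(\sum y_iw_i\Big)\frac{e_j}{w_j}=te_j .$$

Therefore $U_j<t$.

For (i), take $y=Ne_i$, which gives $t=w_i|H|\le w_iD$.

For (ii), the weights of the $p+1$ variables differ by less than $w_j$, and their group elements are distinct. Their images in the quotient are therefore distinct, and that of $a_j$ is zero. Lemma 3 supplies a vanishing sum of the other $p$ images with at most $\lceil N/p\rceil\le2N/p$ terms. For this sum $t\le(2N/p)\lambda/w_j\le2\lambda D/p$. ∎

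We turn to the homomorphism required in § 5. Ruzsa's triangle inequality [16, Chap. 2] states that $|A|\,|X-Y|\le|A-X|\,|A-Y|$ for finite subsets of an abelian group. Taking $A=-P$ gives

$$|P|\,|Z-P|\le|Z+P|\,|2P|.\tag{5}$$

**LEMMA 5.** *Let $0\in B\subseteq G$, and suppose that $|4lB|\le16|lB|$ for an integer $l\ge1$. Then, for all integers $r\ge512l$ and $M\ge1$,*

$$|MrB|\le(2048M)^{256}\,|rB|.$$

*Proof.* Put $P=lB$. By (5), $|Z-P|\le16|Z+P|$ for every $Z$. In particular $|3P-P|\le256|P|$.

Choose a maximal set $X\subseteq2P-P$ whose translates $x+P$ are pairwise disjoint. These translates lie in $3P-P$, so $|X|\le256$. Maximality gives $P+(P-P)\subseteq X+(P-P)$, and by induction

$$mP\subseteq mX+P-P\qquad(m\ge1).$$

Let $q=\lfloor r/(512l)\rfloor$ and $m=1024Mq$. Since $r\le1024ql$, we have $MrB\subseteq mP$. Define

$$Y=\Big\{\sum_{x\in X}b_xx:\ b_x\in\{0,\dots,q-1\}\Big\}.$$

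Dividing by $q$, with remainder, the multiplicity of each $x$ in a member of $mX$ shows that $mX$ is covered by at most $(1024M+1)^{256}$ translates of $Y$. Hence

$$|MrB|\le(1024M+1)^{256}\,|Y+P-P|\le16(1024M+1)^{256}\,|Y+2P|.$$

Write each $x\in X$ as $x'-x''$ with $x'\in2P$ and $x''\in P$. Then

$$\sum b_xx+q\sum x''=\sum\big(b_xx'+(q-b_x)x''\big)\in256(2q-1)P.$$

So a translate of $Y+2P$ lies in $512qP\subseteq rB$. Finally, $16(1024M+1)^{256}\le(2048M)^{256}$. ∎

Let $\|\cdot\|$ denote distance to the nearest integer.

**LEMMA 6.** *Let $B\ni0$ generate the subgroup $H$, and let $\Delta$ be the least $r$ with $rB=H$. If $|B|\Delta^2>2^{82}|H|$, there is a nonzero homomorphism $\theta:H\to\mathbb R/\mathbb Z$ such that*

$$\|\theta(b)\|\le2^{31}/\Delta\qquad\text{for all }b\in B.$$

*It can be found in $\tilde O(D)$ operations.*

*Proof.* Since $|B|\le|H|$, we have $\Delta>2^{41}$. Let $I$ be the least integer with $4^I>\Delta/2^{41}$. If $|4^{i+1}B|>16|4^iB|$ for all $0\le i<I$, then $|H|\ge16^I|B|>|B|\Delta^2/2^{82}$, contrary to hypothesis. So Lemma 5 applies with some $l\le\Delta/2^{41}$.

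Put $s=\lfloor\Delta/2^{32}\rfloor$. Then $s\ge512l$ and $\Delta\le2^{33}s$. Lemma 5 with $M=2^{33}$ gives

$$|H|\le2^E|sB|,\qquad E=44\cdot256=11264 .$$

Consequently there is an $h$ with $1\le h\le E$ for which the sets $Z'=hsB$ and $Z=(h+1)sB$ satisfy $|Z|\le2|Z'|$.

For a character $\chi$ of $H$, let $f(\chi)=|Z|^{-1}\sum_{z\in Z}\chi(z)$. Parseval's identity gives $\sum_\chi|f(\chi)|^2=|H|/|Z|\le2^E$. Take $k=2^{18}$. Since $k(h+1)s<2^{32}s\le\Delta$, some $g_0\in H$ lies outside $kZ$, and so

$$\sum_\chi f(\chi)^k\,\overline{\chi(g_0)}=0.$$

The trivial character contributes 1. If $\rho$ is the largest value of $|f|$ at a nontrivial character, it follows that $1\le\rho^{k-2}2^E$. Hence

$$\rho\ge1-\frac{E\ln2}{k-2}>\frac{31}{32}.$$

Now let $\chi=e^{2\pi i\theta}$ be any nontrivial character with $|f(\chi)|\ge15/16$, and put $\zeta=f(\chi)/|f(\chi)|$. Then

$$\sum_{z\in Z}|\chi(z)-\zeta|^2=2|Z|\,(1-|f(\chi)|)\le|Z'|/4 .$$

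For $g\in sB$, both $Z'$ and $g+Z'$ lie in $Z$. The triangle inequality therefore yields

$$|\chi(g)-1|\,|Z'|^{1/2}=\Big(\sum_{z\in Z'}|\chi(g+z)-\chi(z)|^2\Big)^{1/2}\le|Z'|^{1/2}.$$

Thus $\|\theta(g)\|\le1/6$ throughout $sB$.

Let $b\in B$ and $w=\|\theta(b)\|$. We have $\|tw\|\le1/6$ for $t=1,\dots,s$. If $tw\le1/6$ with $1\le t<s$, then $(t+1)w\le1/3$, so $(t+1)w=\|(t+1)w\|\le1/6$. By induction, $w\le1/(6s)\le2^{31}/\Delta$.

It remains to compute $\theta$. A Fourier transform on $G$ can be evaluated to any inverse polynomial accuracy in $\tilde O(D)$ operations, and sums of sets can therefore be computed exactly at that cost (see [6]). Repeated doubling gives any set $rB$, and binary search gives $\Delta$. We find $h$ by trying its $E$ possible values.

Every character of $H$ extends to $G$. The transform of the indicator of $H$ identifies the characters of $G$ that are nontrivial on $H$. Evaluate $f$ at these to within $1/100$ and take the largest computed modulus. Its true value exceeds $31/32-2/100>15/16$, as required. ∎

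**LEMMA 7.** *Suppose the $\alpha_j$ are distinct and nonzero. Then $J(u)$ contains every $j$ with $U_j\ge u$, and either $|J(u)|\le2$ or $|J(u)|\,u^2\le2^{82}D$. The set can be constructed in $\tilde O(D)$ operations.*

*Proof.* Indices discarded at instruction 1 have $U_j<u$ by Test A. If the construction ends at instruction 2, then $|J(u)|u^2\le|B_i|\Delta_i^2\le2^{82}D$.

Otherwise let $K$ be the kernel of $\theta$. Some $w_j$ is nonzero, and it is a multiple of $1/|\theta(H_i)|$. Hence $|K|=|H_i|/|\theta(H_i)|\le\delta D$, and Test B justifies instruction 4.

Test C(ii) justifies the discards within each interval in instruction 5. The remaining positive weights are at most $u/D$, so Test C(i) justifies keeping only one of them. Instruction 6 is symmetric.

For $\lambda>u/D$ we have $\lceil2\lambda D/u\rceil\le3\lambda D/u$. Summing the geometric series gives

$$|J(u)|\le\frac{\delta D}{u}+2\Big(1+\frac{6\delta D}{u}\Big)\le2+\frac{2^{35}D}{u^2}.$$

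If $|J(u)|\ge3$, this implies $|J(u)|u^2\le3\cdot2^{35}D$.

For the running time, note that $n<D$. The increasing chain of nontrivial subgroups $H_i$ has at most $\log_2D$ distinct members, and $\Delta_i$ is nonincreasing while $H_i$ stays fixed. Binary searches therefore locate the changes in $H_i$, and then the index required in instruction 1, using $\tilde O(1)$ sums of sets. Instruction 3 is covered by Lemma 6, and the rest is sorting. ∎

**THEOREM 2.** *For every instance of (I), the bounding algorithm uses $\tilde O(n+D)$ operations and returns integers $V_j\ge U_j$. They satisfy $\sum V_j\le D-1$, and for every $k\ge3$ the $k$th largest is at most $2^{42}\sqrt{D/k}$.*

*Proof.* The bounds from instruction 1 are valid by Lemma 1(c). Their sum is the number of nonzero elements marked. That instruction examines fewer than $n+D$ vectors and can be run with a heap. The variables it removes occur in no member of $S$, so the other $U_j$ are unaffected. Lemma 7 gives the validity and the running time of instruction 2.

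Suppose that $k\ge3$ of the final bounds are at least $v$, where $v\ge1$. Let $u$ be the largest power of two not exceeding $v$. All $k$ indices lie in $J(u)$, so $ku^2\le2^{82}D$. Since $v<2u$, the result follows. ∎

## 7. Properties of optimal solutions

Three variables can be handled by a direct argument with a small constant. It also explains why two variables are exceptional. Any two variables with sufficiently large maxima must cancel one another, as in (I′), and three cannot do so in pairs without producing a cheaper solution.

**LEMMA 8.** *If $n\ge3$, then $U_{(2)}U_{(3)}<36D/11$.*

*Proof.* Suppose not. For this proof, label the variables with the three largest maxima 1, 2, 3. Set $T_1=T_2=U_{(2)}$ and $T_3=U_{(3)}$. The three vectors $T_ie_i$ belong to $S$. Let $z$ be the greatest of them under $\prec$.

For each pair $i<j$, the integer solutions of $a\alpha_i+b\alpha_j=0$ form a plane lattice of determinant at most $D$. The compact symmetric convex region

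$$|a|\le T_i,\qquad|b|\le T_j,\qquad|a/T_i+b/T_j|\le1/3$$

has area $\frac{11}{9}T_iT_j\ge4D$. By Minkowski's theorem it contains a nonzero lattice point $(a,b)$.

If $ab\le0$, then $|a|e_i$ and $|b|e_j$ are distinct members of $S$ with the same group element, which is impossible. We may therefore take $a,b>0$. The vector $r^{ij}=ae_i+be_j$ satisfies

$$\alpha(r^{ij})=0,\qquad 0\prec r^{ij}\preceq(a/T_i+b/T_j)\,z\preceq z/3 .$$

The vectors $r^{12},r^{13},r^{23}$ are linearly independent, because the two nonzero terms of their determinant have the same sign. Write $z=\sum\mu_{ij}r^{ij}$ with rational coefficients, and put

$$y=z-\sum\lfloor\mu_{ij}\rfloor r^{ij}=\sum\big(\mu_{ij}-\lfloor\mu_{ij}\rfloor\big)r^{ij}.$$

The first expression shows that $y$ is integer and that $\alpha(y)=\alpha(z)$. The second shows that $y\ge0$ and $y\prec\sum r^{ij}\preceq z$. This contradicts $z\in S$. ∎

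**THEOREM 3.** *For every finite abelian group of order $D$, all $\alpha_1,\dots,\alpha_n$ with $n\ge3$, and all $c\ge0$, the optimal solutions in $S$ satisfy*

$$\sum_jU_j\le D-1,\qquad U_{(2)}U_{(3)}<\tfrac{36}{11}D,\qquad U_{(k)}\le2^{41}\sqrt{D/k}\quad(3\le k\le n).$$

*Proof.* The first inequality is Glover's, and is contained in Theorem 2. The second is Lemma 8.

For the third, we may assume that $u=U_{(k)}\ge1$. Delete the variables with $U_j=0$. The others have $e_j\in S$, so their $\alpha_j$ are distinct and nonzero. By Lemma 7, $3\le k\le|J(u)|$, and hence $ku^2\le2^{82}D$. ∎

**COROLLARY.** *With $C=2^{41}$ and $1\le p<2$,*

$$\sum_{k\ge3}U_{(k)}\le2C\sqrt{nD},\qquad\sum_{k\ge3}U_{(k)}^p\le\frac{2C^p}{2-p}\,D,\qquad\sum_{k\ge3}U_{(k)}^2\le C^2D\ln n .$$

*Proof.* Sum the appropriate power of (3) and compare with an integral. For the middle inequality, use the fact that fewer than $D$ of the $U_j$ are nonzero. ∎

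## 8. Problems attaining the bounds

The next theorem shows that no other selection of optimal solutions improves Theorem 3 by more than a constant factor. This holds even for a single congruence, and for all the variables at once.

**THEOREM 4.** *Let $n\ge3$, and let the integers $D$ and $u_1\ge\dots\ge u_n\ge1$ satisfy*

$$u_1<D/2,\qquad u_2u_3\le D/55,\qquad ku_k^2\le D/55\quad(3\le k\le n).$$

*There is an instance of (I) over the integers modulo $D$, with $n$ variables and positive costs, in which each $u_ke_k$ is the unique optimal solution for its right-hand side.*

*Proof.* Let $R$ be the largest of $u_2u_3$ and the numbers $ku_k^2$, $k\ge3$. Put $W=u_3$ and $M=\lceil8R/W\rceil$, so that $M\ge u_2$.

For positive integers $X,Y$, the number of coprime pairs in $\{1,\dots,X\}\times\{1,\dots,Y\}$ is at least $XY\big(1-\sum_{p\text{ prime}}p^{-2}\big)\ge XY/2$. Thus, for $k\ge3$, the number of positive coprime pairs $(a,b)$ with $u_ka\le M$ and $u_kb\le W$ is at least

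$$\tfrac12\lfloor M/u_k\rfloor\lfloor W/u_k\rfloor\ge\frac{MW}{8u_k^2}\ge k .$$

We can therefore choose distinct such pairs $v_k=(a_k,b_k)$ for $k=3,\dots,n$ in turn. Put $v_2=(a_2,b_2)=(1,0)$. No two of the $v_k$ are parallel.

Let $\varphi_k=a_k+(M+1)b_k$ and $\varepsilon=1/(2M+2W)$. Writing $|v|$ for Euclidean length, define

$$\alpha_1=-1,\quad c_1=1,\qquad\alpha_k=\varphi_k,\quad c_k=\varphi_k+\varepsilon a_k+\varepsilon^2|v_k|\quad(k\ge2).$$

Then $cx=F_0(x)+\varepsilon F_1(x)+\varepsilon^2F_2(x)$, where

$$F_0=x_1+\sum_{j\ge2}\varphi_jx_j,\qquad F_1=\sum_{j\ge2}a_jx_j,\qquad F_2=\sum_{j\ge2}|v_j|x_j .$$

All three forms are nonnegative, and the first two take integer values. At each $u_ke_k$ we have $F_1\le M$ and $F_2\le M+W$. By the choice of $\varepsilon$, it suffices to show that $u_ke_k$ uniquely minimizes $(F_0,F_1,F_2)$ lexicographically among the solutions for its right-hand side.

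Let $m(x)=\sum_{j\ge2}\varphi_jx_j-x_1$, so that $F_0\ge|m(x)|$. For $k=1$, feasibility means $m(x)\equiv-u_1\pmod D$. Since $u_1<D/2$, this gives $F_0\ge u_1$, with equality only at $u_1e_1$.

For $k\ge2$, put $g=u_k\varphi_k$. Then

$$g\le M+(M+1)W\le3MW\le27R<D/2 .$$

Hence every feasible $x$ has $F_0\ge g$, with equality only if $x_1=0$ and $m(x)=g$. In that case $F_1\equiv u_ka_k\pmod{M+1}$. Since $u_ka_k\le M$, we get $F_1\ge u_ka_k$, with equality only if $\sum_{j\ge2}x_jv_j=u_kv_k$. The triangle inequality now gives $F_2\ge u_k|v_k|$. Equality requires every $v_j$ used by $x$ to be parallel to $v_k$, so $x=u_ke_k$. ∎

Let $Q$ denote the quantity (4). Theorem 3 shows that forcing the values $u_1,\dots,u_n$ requires $D\ge2^{-82}Q$, and Theorem 4 shows that every $D\ge55Q$ suffices. This proves the characterization stated in § 1.

Finally, for $3\le n\le D/55$, take $u_k=\lfloor\sqrt{D/(55k)}\rfloor$. The resulting instance attains the order of (3) for all $k$ simultaneously. It also attains the orders $\sqrt{nD}$ and $D\log n$ in the Corollary, so the restriction $p<2$ there cannot be removed.
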